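# The Failure Probability of Quantized Graph Neural Networks is Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-width addition is usually not associative. A counterexample to a property of a quantized Graph Neural Network (GNN) may therefore vanish when its edges are listed in another order. We ask how likely a counterexample can be to survive a random reordering. Whether this worst-case failure probability is zero is the verification problem known to be PSPACE-complete. We prove that, with two rounds of aggregation and no global readout, no algorithm distinguishes the value 1 from values at most ε. With one round, the value can be computed to any precision, although comparing it with 1/2 is undecidable. The existence of a counterexample that survives every reordering is decidable for two rounds and undecidable for three. The results hold for each fixed standard arithmetic, including saturating 8-bit integers and IEEE 754 floats. For floats, the lower bounds use rounding alone, without overflow.

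## 1 Introduction

Graph Neural Networks (GNNs) are deployed in fixed-width arithmetic, and safety guarantees should refer to that arithmetic. Sälzer, Schwarzentruber and Troquard [2025] show that such guarantees can be decided. Their linear-constrained validity problem (LVP) for quantized GNNs is PSPACE-complete, and their tableau method returns a counterexample when a property fails.

The tableau produces more than a graph. It numbers the successors of each vertex and evaluates every aggregation in that order. This numbering can matter.

**Example 1.** A GNN $N$ rates a merchant by adding up the scores of its trading partners in saturating 8-bit arithmetic. Suppose that a property requires a rating of at least 50. A verifier reports a merchant whose partners have scores $100, 100, -100$. The partial sums are $100, 127, 27$, so the property fails. In four of the six orders, however, the rating is 100.

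Someone who does not control the order of the edges may ask for different guarantees:

- **A.** "$N$ never violates the property."
- **B.** "On every graph, $N$ violates the property for at most 1% of the edge orders."
- **C.** "Every violation disappears under some reordering of the edges."

Guarantee A is LVP. Guarantee B is the natural substitute when A fails only in exceptional orders. Guarantee C says that no counterexample is fully reproducible.

Misclassifications caused by the summation order have been observed in practice [Shanmugavelu et al., 2025]. Logical studies typically remove the issue by sorting the summands [Ahvonen et al., 2025; Chernobrovkin et al., 2025]. To our knowledge, the decidability of B and C has not been considered.

We determine it for every number of aggregation rounds.

- We define the worst-case failure probability of an LVP instance and state the classification (Section 3).
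- We decide C for two rounds and approximate the failure probability for one round (Section 4).
- We show that one aggregation can test whether the successors of a vertex spell a walk in a given graph (Section 5).
- We show that neither algorithm extends to one more round. In particular, B is undecidable for two rounds, even under the promise that a network violating B fails with probability arbitrarily close to 1 (Section 6).

## 2 Fundamentals

**Fixed-width Arithmetic.** An arithmetic $\mathbb K$ is a finite set of numbers with its operations. We call it *standard* if it is of one of two kinds.

- *Fixed-point.* Here $\mathbb K=\{i\beta \mid -M'\le i\le M\}$, where $1/\beta$ is a positive integer, $M'\in\{M,M+1\}$, $M\ge4$ and $M\beta\ge3$. Representable results are exact and overflow saturates.
- *Floating-point.* Here $\mathbb K$ is a binary format with $p\ge3$ significant bits, whose normal range includes $[2^{-p},2^{p+2}]$. Rounding is to nearest, with ties to even. Overflow saturates or follows IEEE 754. We put $\beta=2^{1-p}$.

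Saturating 8-bit integers, bfloat16, and IEEE binary16, binary32 and binary64 are standard. Labels and parameters are always finite numbers.

An arithmetic is *monotone* if it is totally ordered, $x+_{\mathbb K}0=x$, and $+_{\mathbb K}$ is non-decreasing in both arguments. Standard arithmetics with saturation are monotone.

**Graphs.** Graphs are finite and directed, with vertex labels in $\mathbb K^m$. An *ordering* of a graph gives each vertex a linear order on its successors. In a *random ordering*, these orders are uniform and independent. This is the distribution obtained by shuffling the edge list uniformly.

The *Parikh vector* of a word counts the occurrences of each letter. An *arrangement* of a vector $\mathbf n$ is a word with Parikh vector $\mathbf n$.

**Graph Neural Networks.** A GNN of *depth* $d$ computes

$$\boldsymbol x^0_u=\mathit{enc}(\ell(u)),\qquad \boldsymbol x^i_u=\mathit{comb}_i\big(\boldsymbol x^{i-1}_u,\ \boldsymbol x^{i-1}_{u_1}+_{\mathbb K}\dots+_{\mathbb K}\boldsymbol x^{i-1}_{u_k}\big)\quad(1\le i\le d),$$

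where $\ell(u)$ is the label of $u$ and $u_1,\dots,u_k$ are its ordered successors. Sums start at zero and run from left to right. The output on a pointed graph $(G,v)$ is $\mathit{out}(\boldsymbol x^d_v)$, and we call $v$ the *root*.

The maps $\mathit{enc}$, $\mathit{comb}_i$ and $\mathit{out}$ are feedforward networks (FNNs) over $\mathbb K$. Our lower bounds use ReLU and identity neurons. Our upper bounds allow any activation functions.

Depth counts rounds of aggregation. In the architecture of Sälzer et al. [2025], the encoder is one further layer that ignores its aggregate.

## 3 Failure Probabilities of LVP Instances

An LVP instance $I=(N,L_{\rm in},L_{\rm out})$ consists of a GNN and two systems of linear inequalities. The first constrains the label of the root and the second constrains the output. Out-degrees are unbounded unless stated otherwise.

**Definition 2.** Let $(G,v)$ satisfy $L_{\rm in}$. Its *failure probability* $\mathrm{fail}_I(G,v)$ is the probability that the output of $N$ violates $L_{\rm out}$ under a random ordering. We call $(G,v)$ a *reproducible counterexample* if this probability is 1. The *value* of $I$ is

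$$\mathrm{val}(I)=\sup_{(G,v)}\mathrm{fail}_I(G,v),$$

with $\sup\emptyset=0$.

The tableau method searches for a graph together with an ordering, so the question it answers is whether $\mathrm{val}(I)>0$.

**Theorem 3.** *For every fixed standard arithmetic, the following classification holds.*

| Problem | Depth 1 | Depth 2 | Depth ≥ 3 |
|---|---|---|---|
| Is $\mathrm{val}(I)>1/2$? | undecidable | undecidable | undecidable |
| Approximate $\mathrm{val}(I)$ | computable to any precision | impossible within any error $<1/2$ | impossible within any error $<1/2$ |
| Is there a reproducible counterexample? | decidable | decidable | undecidable |

Errors are additive, so always answering $1/2$ is optimal from depth 2 onwards. The positive entries are Theorems 4 and 6. The negative entries follow from Theorems 12, 13 and 14, since depth can be increased by idle layers.

## 4 Upper Bounds

### 4.1 Reproducible Counterexamples

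We use two classical facts. The set of Parikh vectors of a regular language is effectively definable in Presburger arithmetic [Parikh, 1966], and Presburger arithmetic is decidable.

**Theorem 4.** *For any fixed-width arithmetic, it is decidable whether an instance of depth at most 2 has a reproducible counterexample.*

*Proof.* We may assume that the depth is 2. Let $F(a,w)$ be the state after layer 1 of a vertex with label $a$ whose successors' labels spell $w$. For all $a$ and $q$, the language $\{w\mid F(a,w)=q\}$ is regular, because an automaton can store the running sum.

The *profile* of a vertex is the pair $(a,S)$, where $a$ is its label and $S$ is the set of layer-1 states that it takes under the various orders. A pair $(a,S)$ is a profile iff some vector $\mathbf n$ satisfies

$$S=\{F(a,w)\mid w\text{ is an arrangement of }\mathbf n\}.$$

This is a Presburger condition, so the finite set of profiles is computable. Each profile is realized by the centre of a star.

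Fix a root label $a$ satisfying $L_{\rm in}$. Let $\Gamma$ consist of the profiles and a symbol $\star$, which stands for a self-loop at the root and has label $a$. Call $\gamma_1\cdots\gamma_k\in\Gamma^*$ *good* if there are states $q,q_1,\dots,q_k$ such that:

- $q=F(a,w)$, where $w$ is the sequence of labels of the $\gamma_i$;
- $q_i\in S_i$ if $\gamma_i=(a_i,S_i)$, and $q_i=q$ if $\gamma_i=\star$;
- $\mathit{out}(\mathit{comb}_2(q,\ q_1+_{\mathbb K}\dots+_{\mathbb K}q_k))$ satisfies $L_{\rm out}$.

Good words form a regular language: an automaton guesses $q$ and the $q_i$, and maintains both sums.

Distinct vertices choose their orders independently. Hence a pointed graph with root label $a$ is a reproducible counterexample iff the vector in $\mathbb N^\Gamma$ describing the root's successors has no good arrangement. Every vector with at most one $\star$ is realized, using disjoint stars. It remains to decide, for each $a$, whether one of these vectors has no good arrangement. This is a Presburger sentence. ∎

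### 4.2 Approximating the Value

We replace frequent labels by Poisson arrivals. The replacement must be accurate however far apart the frequencies are, so we need the following auxiliary fact. Appendix A.2 derives it from classical matrix theory, and we claim no novelty for it.

**Lemma 5.** *There is a computable constant $C_D$ with the following property. Let $Q,Q'$ generate continuous-time Markov chains on the same $D$ states, with $e^{-\eta}Q_{ij}\le Q'_{ij}\le e^\eta Q_{ij}$ for $i\ne j$. From a common initial state, their probabilities of being in any given set at time 1 differ by at most $C_D\eta$.*

**Theorem 6.** *Let $\mathbb K$ be monotone or standard. Given an instance $I$ of depth 1 and a rational $\varepsilon>0$, one can compute $\mathrm{val}(I)$ within $\varepsilon$.*

*Proof.* We treat monotone arithmetics here. Appendix A.3 adds IEEE infinities and NaN.

Fix one of the finitely many root labels satisfying $L_{\rm in}$. Let $\Sigma$ be the set of labels. For $w\in\Sigma^*$, let $S(w)\in\mathbb K^h$ be the sum of their encodings. Failure means $S(w)\in Y$ for a computable set $Y$. We must approximate $\sup_{\mathbf n}f(\mathbf n)$, where $f(\mathbf n)=\Pr[S(w)\in Y]$ for a uniform arrangement $w$ of $\mathbf n$.

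*Claim.* Given a partition $\Sigma=\Sigma_0\uplus\Sigma_1$ and $\mathbf m\in\mathbb N^{\Sigma_0}$, we can compute an integer $T\ge1$ and a rational function $g$ over $\mathbb Q$ such that

$$|f(\mathbf m,\lfloor\lambda\rfloor)-g(\lambda)|\le\varepsilon/2\qquad\text{for all real }\lambda\in[T,\infty)^{\Sigma_1}.$$

The claim gives a recursive algorithm for the supremum over all extensions of $\mathbf m$. Since the theory of the real field is decidable [Tarski, 1951], we can approximate $\sup g$ within $\varepsilon/2$. This handles the extensions whose free entries are all at least $T$. In every other extension, some letter of $\Sigma_1$ has a count below $T$. We recurse on each such letter and count, moving the letter to $\Sigma_0$, and return the largest answer. When $\Sigma_1=\emptyset$, we compute $f$ exactly. The initial call has $\Sigma_0=\emptyset$.

We prove the claim in three steps.

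*Poisson arrivals.* Let $W_\lambda$ be a uniform arrangement of a random vector that equals $\mathbf m$ on $\Sigma_0$ and has independent Poisson entries of means $\lambda_a$ on $\Sigma_1$.

Consider the Markov chain in which $a\in\Sigma_1$ arrives at rate $\lambda_a$ and $a\in\Sigma_0$ arrives at rate 1. Its state stores the running sum and the count of each $a\in\Sigma_0$, capped at $m_a+1$. Its number $D$ of states does not depend on $\lambda$. Each off-diagonal entry of its generator $Q(\lambda)$ is a sum of arrival rates.

The counts at time 1 equal $\mathbf m$ with probability $\kappa=\prod_{a\in\Sigma_0}e^{-1}/m_a!$. Conditioned on this event, the word read is distributed as $W_\lambda$. Thus

$$\Pr[S(W_\lambda)\in Y]=\kappa^{-1}\sum_{y\in Y}\big(e^{Q(\lambda)}\big)_{(0,0),(y,\mathbf m)}.\tag{1}$$

The same holds for every set in place of $Y$. By Lemma 5, multiplying each $\lambda_a$ by a factor in $[e^{-\eta},e^\eta]$ changes any such probability by at most $C\eta$, where $C=C_D/\kappa$.

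*Exact counts.* Give each letter an infinite sequence of independent uniform time stamps. Arrange any vector $\mathbf n$ by sorting the first $n_a$ stamps of each letter $a$. Take independent unit-rate Poisson processes $Z_a$, and use the counts $Z_a(\lambda_a)$ for $W_\lambda$. This couples all the words $W_\lambda$ with a uniform arrangement $W$ of $(\mathbf m,\lfloor\lambda\rfloor)$.

Given $\eta>0$, Chebyshev's inequality provides a computable $T$ such that, whenever all $\lambda_a\ge T$, the event

$$Z_a(e^{-\eta}\lambda_a)\le\lfloor\lambda_a\rfloor\le Z_a(e^\eta\lambda_a)\quad\text{for all }a\in\Sigma_1\tag{2}$$

has probability at least $1-\eta$.

Fix a coordinate $j$. Put $\lambda_a^\pm=e^{\pm\eta}\lambda_a$ if $\mathit{enc}(a)_j\ge0$, and $\lambda_a^\pm=e^{\mp\eta}\lambda_a$ otherwise. By monotonicity, inserting a non-negative summand or deleting a negative one cannot decrease a sum. On the event (2), both $S_j(W)$ and $S_j(W_\lambda)$ therefore lie between $S^-=S_j(W_{\lambda^-})$ and $S^+=S_j(W_{\lambda^+})$. Since $S^-\le S^+$ always holds,

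$$\Pr[S^-\ne S^+]\le\sum_{c\in\mathbb K}\big(\Pr[S^+\ge c]-\Pr[S^-\ge c]\big)\le2|\mathbb K|C\eta.$$

Hence $\Pr[S(W)\ne S(W_\lambda)]\le\eta+2h|\mathbb K|C\eta$. Choose $\eta$ so that this is at most $\varepsilon/4$.

*A rational function.* Let $\tau$ be the mean of $k$ independent exponential variables of mean 1. Then $(\mathrm{Id}-Q/k)^{-k}=\mathbb E[e^{\tau Q}]$. Apply Lemma 5 to $Q$ and $\tau Q$. For any $\eta'>0$, replacing $e^{Q(\lambda)}$ by $(\mathrm{Id}-Q(\lambda)/k)^{-k}$ changes (1) by at most

$$C\eta'+\kappa^{-1}\Pr[|\ln\tau|>\eta'].$$

This bound is independent of $\lambda$. Choose $\eta'$ and then $k$, using Chebyshev's inequality, to make it at most $\varepsilon/8$. Finally, replace $\kappa^{-1}$ by a rational within $\varepsilon/8$. The resulting function is $g$. ∎

## 5 Observing the Summation Order Using GNNs

From now on, $\mathbb K$ is a fixed standard arithmetic.

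### 5.1 Range Tests

We first find summands for which an arithmetic error can never be undone.

**Lemma 7.** *There are $s\in\mathbb K$ with $s>0$ and $R\in\{1,2\}$ with the following property. For every sequence over $\{-s,0,s\}$, the computed sum belongs to $E=\{is\mid i\in\mathbb Z,\ |i|\le R\}$ iff all exact prefix sums belong to $E$. In floating-point arithmetic, these sums never overflow.*

*Proof.* In both cases below, $E\subseteq\mathbb K$. This gives the implication from right to left.

*Fixed-point.* Take $s=(M-1)\beta$ and $R=1$. The first exact prefix sum outside $E$ is $\pm2s$, which saturates to $M\beta$ or $-M'\beta$. Neither number is a multiple of $s$, because $M-1\ge3$. Each later addition either preserves the residue modulo $s$ or saturates again. So the sum never returns to $E$.

*Floating-point.* Take $s=1+\beta$ and $R=2$. All partial sums, before and after rounding, are multiples of $\beta$. Those of magnitude at most 2 are representable. Thus an addition with result $0$ or $\pm s$ is exact.

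The number $2s=2+2\beta$ has an odd significand, so the ties $2+\beta$ and $2+3\beta$ round away from it. Thus an addition with result $\pm2s$ is also exact.

Finally, $3s$ is an odd multiple of $\beta$ in $(2,4)$, so it is not representable. A partial sum in $E$ is therefore obtained exactly from a previous partial sum in $E$. Backward induction proves the equivalence.

Since $2^{p+1}+_{\mathbb K}s=2^{p+1}$, monotonicity and symmetry bound all partial sums by $2^{p+1}$ in magnitude. ∎

We describe GNNs as programs in which each vertex carries a letter of a finite alphabet and computes some bits.

**Lemma 8.** *For any finite alphabet, there is an encoder under which every label denotes a letter and every letter is denoted by a 0–1 label. Each layer can compute any Boolean functions of the vertex's letter, its earlier bits, and finitely many tests of the following kinds.*

- *Count tests: is the number of successors with a given Boolean property of their letters and earlier bits equal to $c$, where $c\in\{0,1,2\}$?*
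- *Range tests, in the first layer: for given weights in $\{-1,0,1\}$ on the letters, are all prefix sums along the ordered successors in $[-R,R]$?*

*The construction is effective and causes no floating-point overflow.*

The proof is in Appendix A.1. All our alphabets include a blank letter. Each of our networks outputs one bit $y$, the *alarm*. We take $L_{\rm in}$ trivial and $L_{\rm out}:=y\le0$, so failure means that the alarm is raised.

**Coins.** Reserve letters $c_1,\dots,c_{2R+2}$. A vertex *has a coin* if each of them labels exactly one of its successors. It is *marked* if it has a coin and the last of these successors has an even index.

The first layer can compute both bits. Having a coin is a conjunction of count tests. For the mark, take a set $J$ of $R+1$ coin letters other than $c_i$. Give weight $+1$ to $J$, weight $-1$ to $c_i$, and weight 0 to all other letters. This range test fails iff $c_i$ comes after all of $J$. So $c_i$ is last iff the test fails for every $J$.

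A vertex with a coin is marked with probability $1/2$, independently of the relative order of its other successors.

### 5.2 Recognizing Walks

Take a finite directed multigraph, possibly with loops, whose start vertex $o_0$ has no incoming edge and exactly one outgoing edge. Replace each edge by a directed path of $2R+2$ edges, called a *segment*. We call the result a *track*. The vertices of its initial segment are $o_0,o_1,\dots$

A *covering walk* of a track $H$ starts at $o_0$ and uses every edge. Let $\mathrm{Walk}(H)$ be the set of words over the edges that become a covering walk after permuting their first $R+1$ letters. All covering walks begin with the same $R+1$ distinct edges. Hence each covering walk accounts for exactly $(R+1)!$ words, and distinct walks account for distinct words.

**Lemma 9.** *Let the edges of a track $H$ be among the letters. The first layer can test whether the successors carrying these letters spell a word of $\mathrm{Walk}(H)$.*

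*Proof.* A *potential* is a map $\pi$ from the vertices of $H$ to $\{-R,\dots,R\}$ such that $\pi(o_0)=0$ and every edge $(q,q')$ has *weight* $\pi(q')-\pi(q)\in\{-1,0,1\}$. We test that every edge occurs, and we perform the range test of every potential. Letters that are not edges get weight 0.

Words of $\mathrm{Walk}(H)$ pass. A prefix of length at most $R$ has sum in $[-R,R]$. A longer prefix has sum $\pi(q)$, where $q$ is the vertex reached.

Conversely, suppose that a word passes. It has more than $R$ letters, since every edge occurs. Let $F$ be the multiset of its first $R+1$ letters. Suppose that $F$ does not consist of the first $R+1$ edges of the initial segment. We construct a potential with weight $+1$ on all of $F$, which contradicts the range test. There are three cases.

1. *Every segment contains at most $R$ distinct edges of $F$.* In each segment, give these edges weight $+1$, equally many others weight $-1$, and the rest weight 0. Put $\pi=0$ at all segment endpoints.

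2. *$F$ consists of $R+1$ distinct edges of one non-initial segment.* Give them weight $+1$ and the other $R+1$ edges of that segment weight $-1$. The prefix sums along the segment lie in an interval of length at most $R+1$ containing 0. Adding some $c\in\{-1,0,1\}$ moves them into $[-R,R]$. Use these shifted values on the segment, and put $\pi=c$ at all other vertices except $o_0$.

3. *$F$ consists of $R+1$ distinct edges of the initial segment.* Some edge outside $F$ precedes the last edge of $F$ on this segment. Give that edge weight $-1$, the edges of $F$ weight $+1$, and all other edges weight 0. The potential lies in $[-1,R]$ on the segment and equals $R$ beyond it.

So the first $R+1$ letters are correct up to permutation. Now suppose that a prefix of length at least $R+1$ is, up to this permutation, a walk ending at $q$. Then $q\notin\{o_0,\dots,o_R\}$. Suppose that the next letter is $e=(q',q'')$ with $q'\ne q$.

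Put $\pi_0(o_i)=i$ for $i\le R-1$, and $\pi_0=R-1$ elsewhere. If $e$ is one of the first $R-1$ edges of the initial segment, let $\pi=\pi_0+\mathbf 1_{\{q\}}$. Otherwise, let $\pi=\pi_0+\mathbf 1_{\{q,q''\}}$. In both cases $\pi$ is a potential, $\pi(q)=R$, and $e$ has weight $+1$. The next prefix sum is $R+1$, a contradiction. By induction, the word belongs to $\mathrm{Walk}(H)$. ∎

## 6 Lower Bounds

A *system* is a finite set of equations $x=1$, $z=x+y$ and $z=xy$, with distinct variables within each equation. Solvability in positive integers is undecidable [Matiyasevich, 1970]. Distinctness is no restriction, because $x'=xo$ and $o=1$ make a copy of $x$.

By Lemma 9, a vertex can observe rare events whose probabilities are proportional to numbers of walks. We encode a system in the ratios of these probabilities. A second round of aggregation then amplifies the ratios.

### 6.1 Comparing Products of Binomial Coefficients

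For positive integers $X,x$, let $\langle X,x\rangle=\binom{X+x-1}{x}$. This is the number of ways to distribute $x$ identical items among $X$ places. We have

$$X^x/x!\le\langle X,x\rangle\le X^x.\tag{3}$$

We use two disjoint sorts of variables, *bases* and *exponents*. A *valuation* gives each variable a positive integer. A *monomial* is a formal product of factors $\langle X,x\rangle$, where $X$ is a base variable, 1 or 2, and $x$ is an exponent variable or 1. We write $X$ for $\langle X,1\rangle$ and $x+1$ for $\langle2,x\rangle$.

**Lemma 10.** *From a system $\mathcal S$ and $k\ge1$, one can compute monomials $M_0,\dots,M_r$, with every exponent variable occurring exactly once in $M_0$, such that:*

1. *if $\mathcal S$ is solvable, then $(M_1+\dots+M_r)/M_0$ takes arbitrarily small values;*
2. *otherwise, every valuation satisfies $M_t>2^kM_0$ for some $t\ge1$.*

*Proof.* The set $V$ of exponent variables consists of the variables of $\mathcal S$ and a new variable $y_e$ for each multiplication equation $e$. The base variables are $W,T,A$ and one variable $B_e$ for each such $e$.

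We list *tests*, which are inequalities between monomials. The first three are

$$\prod_{v\in V}(v+1)^2\le W,\qquad\prod_{v\in V}\langle W,v\rangle\le T,\qquad2\Big(T^2\prod_{v\in V}\langle T,v\rangle\Big)^3\le A.\tag{4}$$

Write $P\preceq Q$ for the test $P\le T^2Q$. Write $P\approx Q$ for the two tests $P\preceq Q$ and $Q\preceq P$. Each equation contributes tests as follows.

| Equation $e$ | Tests |
|---|---|
| $x=1$ | $\langle A,x\rangle\approx A$ |
| $z=x+y$ | $\langle A,x\rangle\langle A,y\rangle\approx\langle A,z\rangle$ |
| $z=xy$ | $\langle A,x\rangle\approx B_e$, $\ \langle B_e,y\rangle\preceq\langle A,z\rangle$, $\ \langle A,z\rangle\preceq\langle B_e,y_e\rangle$, $\ \langle A,y_e\rangle\preceq\langle A,y\rangle$ |

Put

$$M_0=W\,T^2A\prod_{x\text{ in }\mathcal S}\langle A,x\rangle\prod_eB_e\langle B_e,y_e\rangle.$$

Enumerate all tests as $P_t\le Q_t$ for $1\le t\le r$. Each $Q_t$ is a subproduct of $M_0$. Hence $M_t=2^kP_t\cdot(M_0/Q_t)$ is a monomial, and $M_t/M_0=2^kP_t/Q_t$.

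We first draw two consequences of (4). Since $W\ge v^2$, (3) gives $\langle W,v\rangle\ge v!$, and so $\prod_vv!\le T$. Let $P^*$ result from $P$ by replacing each $\langle X,x\rangle$ by $X^x$. If no exponent variable is repeated in $P$, then

$$P^*/T\le P\le P^*.\tag{5}$$

Put $\sigma=\sum_{v\in V}v$. The third test in (4), together with (5), gives

$$A>T^{3\sigma+3}.\tag{6}$$

*Proof of 1.* Take a solution and $0<\gamma\le1$. Choose $W$, $T$ and $A$ in turn so that the three tests in (4) have ratio at most $\gamma$. In particular, $1/T\le\gamma$. For each equation $e$ of the form $z=xy$, put $y_e=y$ and $B_e=A^x$. Every test $P\preceq Q$ now has $P^*=Q^*$. By (5), its ratio $P/(T^2Q)$ is at most $1/T$. Thus $\sum_tM_t/M_0\le2^kr\gamma$.

*Proof of 2.* It suffices to show that a valuation passing all tests solves $\mathcal S$. By (5), $P\preceq Q$ implies $P^*\le T^3Q^*$. By (6), for integers $i$ and $j$, the inequality $A^i\le T^{3\sigma+3}A^j$ implies $i\le j$. This settles the equations $x=1$ and $z=x+y$.

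For $z=xy$, the last test gives $y_e\le y$. The other tests give

$$A^{xy}\le(T^3B_e)^y\le T^{3y+3}A^z,\qquad A^z\le T^3B_e^{y_e}\le T^{3y_e+3}A^{xy_e}.$$

Therefore $xy\le z\le xy_e\le xy$. ∎

### 6.2 From Products to Probabilities

**Lemma 11.** *From a system $\mathcal S$ and $k\ge1$, one can construct an alphabet $\Sigma$ and two mutually exclusive bits, "accepts" and "rejects", computed by the first layer. They depend only on the word spelled by the successors with letters in $\Sigma$. Their probabilities $\mathrm{acc}(\mathbf n)$ and $\mathrm{rej}(\mathbf n)$ on a uniform arrangement of $\mathbf n\in\mathbb N^\Sigma$ satisfy:*

1. *if $\mathcal S$ is solvable, then for every $\gamma>0$ some $\mathbf n$ has $\mathrm{acc}(\mathbf n)>0$ and $\mathrm{rej}(\mathbf n)\le\gamma\,\mathrm{acc}(\mathbf n)$;*
2. *otherwise, $\mathrm{rej}(\mathbf n)\ge2^k\mathrm{acc}(\mathbf n)$ for all $\mathbf n$.*

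*Proof.* We first normalize the monomials of Lemma 10. Treat the bases 1 and 2 as variables *pinned* to these values. Replace each occurrence of the exponent 1 in $M_0$ by its own exponent variable pinned to 1. In the other monomials, replace the exponent 1 by any of these variables. By adding factors $\langle1,x\rangle=1$, arrange that every exponent variable occurs exactly $c$ times in each $M_t$ with $t\ge1$, for a common $c\ge1$. Let $f$ bound the number of factors in each of $M_0,\dots,M_r$.

For each $t$, build a multigraph as follows.

- Start with a directed path, the *spine*, having one inner vertex for each base variable.
- At the vertex of the base variable $X$, attach a directed cycle with $f+1$ edges. These edges *belong to* $X$.
- For each factor $\langle X,x\rangle$ of $M_t$, select a separate vertex of the cycle of $X$, off the spine. Attach there a directed cycle of $c$ edges if $t=0$, and a loop if $t\ge1$. These edges belong to $x$.

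In every one of these multigraphs, exactly $c$ edges belong to each exponent variable. We can therefore give their edges the same names, preserving the spine and the variable to which each edge belongs. After subdivision, we obtain tracks $H_0,\dots,H_r$ with a common edge set $\Sigma$.

For a valuation $\nu$, let $\mathbf n_\nu$ count each spine edge once and each edge belonging to a variable $v$ exactly $\nu(v)$ times. A covering walk of $H_0$ traverses the spine once and goes around each cycle a positive whole number of times. Each variable owns one cycle of $H_0$. So the Parikh vector of the walk is some $\mathbf n_\nu$.

Now consider the covering walks of any $H_t$ with vector $\mathbf n_\nu$. Such a walk goes around the cycle of $X$ exactly $\nu(X)$ times. For each factor $\langle X,x\rangle$, it distributes $\nu(x)$ turns of the attached cycle among these $\nu(X)$ passages. These choices are independent and determine the walk. There are thus exactly $M_t(\nu)$ such walks.

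All arrangements are equally likely, so a uniform arrangement $w$ of $\mathbf n_\nu$ satisfies

$$\Pr[w\in\mathrm{Walk}(H_t)]=\omega_\nu M_t(\nu),\qquad\omega_\nu=\frac{(R+1)!}{\text{number of arrangements of }\mathbf n_\nu}.\tag{7}$$

A vertex *rejects* if its word lies in $\mathrm{Walk}(H_t)$ for some $t\ge1$. It *accepts* if it does not reject, its word lies in $\mathrm{Walk}(H_0)$, and every edge belonging to a pinned variable occurs the prescribed number of times. By Lemmas 8 and 9, the first layer computes both bits.

If $\mathrm{acc}(\mathbf n)>0$, then $\mathbf n=\mathbf n_\nu$ for a valuation respecting the pins. For every such valuation, (7) gives

$$\omega_\nu\max_{t\ge1}M_t\le\mathrm{rej}\le\omega_\nu\sum_{t\ge1}M_t,\qquad\omega_\nu M_0-\mathrm{rej}\le\mathrm{acc}\le\omega_\nu M_0.$$

Both assertions now follow from Lemma 10. ∎

### 6.3 Undecidability Results

**Theorem 12.** *It is undecidable whether an instance of depth 1 has value greater than $1/2$.*

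*Proof.* Apply Lemma 11 with $k=1$ and add fresh coin letters. Raise the alarm iff the root has a coin and either accepts, or is marked and does not reject.

Without a coin, the failure probability is 0. With a coin, it is

$$\mathrm{acc}+\tfrac12(1-\mathrm{acc}-\mathrm{rej})=\tfrac12+\tfrac12(\mathrm{acc}-\mathrm{rej}).$$

This exceeds $1/2$ on some graph iff $\mathcal S$ is solvable. ∎

**Theorem 13.** *From a system $\mathcal S$ and $k\ge1$, one can compute an instance $I$ of depth 2 such that $\mathrm{val}(I)=1$ if $\mathcal S$ is solvable, and $\mathrm{val}(I)\le2^{-k}$ otherwise. Hence no algorithm approximates the value within a fixed additive error below $1/2$, or within a constant factor.*

*Proof.* The first layer is that of Lemma 11. Using two count tests, the second layer raises the alarm iff some successor accepts and no successor rejects.

Suppose that $\mathcal S$ is unsolvable, and take any pointed graph. For each successor $u$ of the root, let $a_u$ and $r_u$ be its probabilities of accepting and rejecting. The outcome at $u$ depends only on the labels and on the order at $u$. The outcomes are therefore independent, even when the graph has cycles or shared successors. Hence

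$$\mathrm{fail}_I\le\sum_ua_u\prod_{u'\ne u}(1-r_{u'})\le2^{-k}\sum_ur_u\prod_{u'\ne u}(1-r_{u'})\le2^{-k},$$

because the last sum is the probability that exactly one successor rejects.

Suppose that $\mathcal S$ is solvable. Given $\gamma>0$, take $\mathbf n$ with $a=\mathrm{acc}(\mathbf n)>0$ and $\mathrm{rej}(\mathbf n)\le\gamma a$. Give the root $J=\lceil1/(a\sqrt\gamma)\rceil$ children, each with its own leaves described by $\mathbf n$. On this tree,

$$\mathrm{fail}_I\ge1-(1-a)^J-J\gamma a\ge1-e^{-1/\sqrt\gamma}-\sqrt\gamma-\gamma.$$

This tends to 1 as $\gamma\to0$.

For large enough $k$, an approximation of either kind would separate the two cases. ∎

Theorem 13 concerns a supremum. By Theorem 4, whether some graph attains probability 1 is still decidable at that depth. One more round lets the root compare marks that reach it along different paths, and this question then becomes undecidable too.

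**Theorem 14.** *It is undecidable whether an instance of depth 3 has a reproducible counterexample.*

*Proof.* Given $\mathcal S$, use the coin letters, one letter for each variable, and one letter $t_e$ for each addition or multiplication equation $e$. Vertices with variable letters are *elements*, and those with letters $t_e$ are *tuples*. Let $D$ be the set of successors of the root, and $D_a$ the set of those with letter $a$.

Each such equation has *slots*, which are sets of letters, and two *keys*, which are sets of slots.

- For $z=xy$, the slots are $\{x\},\{y\},\{z\}$. The first two form one key, and the third forms the other.
- For $z=x+y$, the slots are $\{x,y\}$ and $\{z\}$. Each forms a key.

The alarm is raised iff all of the following hold.

1. Every $D_x$ is non-empty, and $|D_x|=1$ for every equation $x=1$. Every tuple in $D_{t_e}$ has exactly one successor in each slot of $e$.
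2. Every element that lies in $D$, or succeeds a tuple in $D$, has a coin.
3. If a marked element succeeds a tuple in $D$, then some element in $D$ is marked.
4. For each equation $e$ and each of its keys: if $D$ contains exactly one marked element in each slot of the key, then exactly one tuple in $D_{t_e}$ has a marked successor in every slot of the key.

Layer 1 computes coins and marks. Layer 2 computes the required properties of tuples. Layer 3 checks the four conditions by count tests.

Suppose that $\mathcal S$ has a solution. Give the root $x$ successors with letter $x$ for each variable, and give each of them a coin. For $z=xy$, choose a bijection $D_x\times D_y\to D_z$. For $z=x+y$, choose a bijection $D_x\uplus D_y\to D_z$. Represent each entry of the bijection by a tuple in $D_{t_e}$ that points to the elements involved. All four conditions then hold for every marking.

Conversely, suppose that the alarm is raised under every ordering. By condition 2, the marks of the relevant elements can be chosen arbitrarily, since each depends on that element's own order. If an element outside $D$ succeeded a tuple in $D$, marking it alone would violate condition 3. So all these elements lie in $D$.

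Fix an equation $e$ and a key. By condition 1, each tuple in $D_{t_e}$ selects one element of $D$ in each slot of the key. Take any possible selection and mark exactly its elements. By condition 4, exactly one tuple makes this selection. Counting through both keys gives

$$|D_x|\,|D_y|=|D_{t_e}|=|D_z|\qquad\text{or}\qquad|D_x|+|D_y|=|D_{t_e}|=|D_z|,$$

according to the kind of equation. Thus the numbers $|D_x|$ solve $\mathcal S$. ∎

LVP has the same complexity with and without a bound $\delta$ on out-degrees [Sälzer et al., 2025]. For the value, the bound matters. Let $\mathrm{val}_\delta(I)$ be the value restricted to out-degree at most $\delta$. It is computable exactly, because only finitely many neighbourhoods of the root need to be inspected.

**Corollary 15.** *Fix $c<1$. No computable function $\delta(I)$ satisfies $\mathrm{val}_{\delta(I)}(I)\ge\mathrm{val}(I)-c$ on all instances of depth 2.*

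*Proof.* Otherwise, computing $\mathrm{val}_{\delta(I)}(I)$ would separate the cases of Theorem 13 when $2^{-k}<1-c$. ∎

## 7 Related Work

The closest work is that of Sälzer et al. [2025], from which we take the model and LVP. Chernobrovkin et al. [2025] add global readout and obtain (co)NEXPTIME-completeness, with sorted summands. Kuusisto and Lutz [2026] survey these results. The undecidability results of Sälzer and Lange [2023] and Benedikt et al. [2024] use unbounded numbers. Ours use a fixed finite arithmetic and local aggregation. Our simulation of Boolean operations and counting follows Barceló et al. [2020].

Soeteman et al. [2026] prove that satisfiability is undecidable for a class of local GNNs that are invariant under the choice of node identifiers. Their proof uses a spy point, a device due to Blackburn and Seligman [1995]. The root in Theorem 14 plays a similar role, with marks supplied by the summation order.

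Shanmugavelu et al. [2025] search experimentally for orders that cause misclassification on given inputs, in particular by permuting edge lists. Park et al. [2026] use non-associativity to make floating-point transformers sensitive to input order. Neither work considers the worst-case probability over all graphs.

Amplifying a contest between rare events is an idea of Freivalds [1981]. Such contests underlie the undecidability of the gap and value-1 problems for probabilistic automata [Condon and Lipton, 1989; Gimbert and Oualhadj, 2010], and we use one in Theorem 13. In those problems, the input is a word whose order can encode a computation. Here a graph fixes only the multiplicities, and the order is random.

Bell [2019] proves undecidability of exact threshold problems for commutative probabilistic automata, where only multiplicities matter. Haase et al. [2017] compare the numbers of accepted words with one given Parikh vector. Lemmas 10 and 11 quantify over that vector and produce an unbounded gap.

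Lemma 5 is in the spirit of relative perturbation bounds for stationary distributions [O'Cinneide, 1993; Solan and Vieille, 2003].

## 8 Conclusion and Perspectives

Quantization makes it decidable whether a GNN can fail. It does not make it possible to estimate how often the failure occurs. We located the first undecidable depth for three questions: one round for comparison with $1/2$, two rounds for approximation, and three rounds for reproducible counterexamples.

We have not determined the complexity of the two decidable problems. Our model uses left-to-right summation and a uniformly shuffled edge list. Parallel reduction trees, and orders correlated through a common numbering of the vertices, remain to be studied.

## A Omitted Proofs

### A.1 Proof of Lemma 8

Let $\mathrm{clip}(x)=\mathrm{ReLU}(1-\mathrm{ReLU}(1-\mathrm{ReLU}(x)))$, evaluated in $\mathbb K$. This function is non-decreasing and has values in $[0,1]$. It vanishes for $x\le0$ and fixes the multiples of $\beta$ in $[0,1]$. Its non-zero values are at least $\beta$ in fixed-point arithmetic. In floating-point arithmetic they are at least $\beta/2$, because the predecessor of 1 is $1-\beta/2$.

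Let $\theta$ apply clip and then $j$ copies of $x\mapsto\mathrm{clip}(2x)$, where $2^{j-1}\beta\ge1$. Then $\theta$ takes only the values 0 and 1. Moreover, $\theta(x)=0$ for $x\le0$, and $\theta(x)=1$ for $x\ge\beta$.

On bits, $\mathrm{ReLU}(1-x)$ and $\mathrm{ReLU}(x+y-1)$ compute negation and conjunction exactly. So FNNs compute all Boolean functions.

Let $x\in\mathbb K$ be a multiple of $\beta$, and let $c\in E\cup\{0,1,2\}$. The computed differences $x-c$ and $c-x$ are multiples of $\beta$ with the correct signs. Thus $x=c$ iff $\theta$ vanishes on both.

The encoder applies $\theta$ to each feature. It reads the resulting bit vector as a letter, through a fixed surjection onto the alphabet.

For a count test, the previous layer or the encoder outputs the relevant bit. The sum of these bits is exact up to 3 and never decreases afterwards. An equality test therefore suffices.

For a range test, the encoder outputs $s$ times the weight of the letter. This has the form $sb-sb'$ for bits $b,b'$. By Lemma 7, it suffices to test whether the aggregate belongs to $E$.

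In floating-point arithmetic, clip cannot overflow on a finite input. All other values have magnitude below $2^{p+2}$. ∎

### A.2 Proof of Lemma 5

By adding isolated states, assume $D\ge3$. Put $P(z)=\det(z\,\mathrm{Id}-Q)$ and $P_{ij}(z)=z\,\mathrm{adj}(z\,\mathrm{Id}-Q)_{ij}$. We use two published facts.

- By the matrix forest theorem [Chebotarev and Agaev, 2002], the $P_{ij}$ are homogeneous polynomials of degree $D$ in $z$ and the off-diagonal entries of $Q$. Their coefficients are non-negative, and $\sum_jP_{ij}=P$.
- Every eigenvalue $\rho$ of a stochastic $D\times D$ matrix satisfies $|\mathrm{Im}\,\rho|\le(1-\mathrm{Re}\,\rho)\cot(\pi/D)$ [Dmitriev and Dynkin, 1946].

Apply the second fact to $\mathrm{Id}+hQ$ for small $h>0$. It shows that every non-zero eigenvalue $\mu$ of $Q$ has $|\arg\mu|\ge\pi/2+\pi/D$.

Put $\phi=\pi/2+\pi/(2D)$ and $c=\sin(\pi/(4D))$. Let the contour $\Gamma$ consist of the arc $|z|=1$, $|\arg z|\le\phi$, and the rays $|z|\ge1$, $\arg z=\pm\phi$. For $z\in\Gamma$, the angle between $z$ and any non-zero eigenvalue is at least $\pi/(2D)$. So $|z-\mu|\ge c(|z|+|\mu|)$ for every eigenvalue $\mu$, and

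$$|P(z)|\ge c^D\prod_\mu(|z|+|\mu|)\ge c^DP(|z|).$$

Interpolate between $Q$ and $Q'$ by the generators with off-diagonal entries $Q_{ij}e^{t\eta_{ij}}$, where $|\eta_{ij}|\le\eta$ and $0\le t\le1$. The preceding bound holds for every $t$. By non-negativity of the coefficients,

$$|P_{ij}(z)|\le P(|z|),\qquad|\partial_tP_{ij}(z)|\le D\eta P(|z|),\qquad|\partial_tP(z)|\le D\eta P(|z|).$$

Consequently $|\partial_t(P_{ij}/P)|\le2D\eta c^{-2D}$ on $\Gamma$. Cauchy's formula gives

$$(e^Q)_{ij}=\frac1{2\pi\mathrm i}\int_\Gamma\frac{e^z}{z}\,\frac{P_{ij}(z)}{P(z)}\,dz,$$

and $\int_\Gamma|e^z/z|\,|dz|\le2\pi e+2/\sin(\pi/(2D))$. Integrating over $t$ and summing over at most $D$ target states yields a computable $C_D$. ∎

### A.3 Proof of Theorem 6 (Infinities and NaN)

Identify the two signed zeros. On the finite floats together with $\pm\infty$, define $x\oplus a=x$ if $x$ is infinite, and $x\oplus a=x+_{\mathbb K}a$ otherwise. This addition is monotone. Compute sums with $\oplus$, replacing NaN summands by 0.

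The IEEE sum is NaN if some summand is NaN, or if the $\oplus$-sum is infinite and the opposite infinity occurs as a summand. In all other cases, the two sums agree. Thus the IEEE sum is determined by the $\oplus$-sum and the set of labels that occur.

In the claim within Theorem 6, this set is the same for all vectors $(\mathbf m,\lfloor\lambda\rfloor)$, because $T\ge1$. The proof therefore applies to $\oplus$, with a set $Y$ that depends on $\Sigma_0$ and $\mathbf m$. ∎
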